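# Revealing Worker Reliability From Noisy Feedback Ratings: The Exact Condition on Deterministic Aggregation Weights

Claude

*Autonomous unpublished manuscript*

**Abstract**—A crowdsensing platform scores a worker by a weighted average of bounded feedback ratings, and the published score biases later ratings. Xie and Lui proved that the score converges to the true reliability under the Robbins–Monro conditions on the weights. We replace these conditions by an exact one for arbitrary positive deterministic weights. It is a series test on the number of ratings needed to collect a given weight within an epoch. If the test holds, the score converges to the truth with probability one. If it fails, and the rating variance is bounded below near the truth, that probability is zero. We then determine the size of the error, assuming that the normalized weights vanish and are not summable, that the mean rating has slope uniformly below one, and that ratings follow finite-scale or beta laws depending continuously on the current score. In this setting we prove two-sided bounds on the error probability and identify the almost sure limit set of the score, without monotonicity or other regularity of the weights. Finally, we characterize the fixed sets of misbehaving ratings tolerated by a rule that passes the test.

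**Index Terms**—Crowdsensing, worker reliability, feedback rating, stochastic approximation, large deviations

## 1 Introduction

Crowdsensing platforms collect data from workers of unknown reliability. One way to learn this reliability is to let requesters rate each submission and to publish a weighted average of the ratings. The ratings are then dependent, because the published score affects both the tasks a worker chooses and the way requesters judge her.

Xie and Lui [1] modeled this feedback loop. Let $a_i$ be the weight of the $i$th rating divided by the total weight of the first $i$ ratings. Their main theorem says that the score converges almost surely to the true reliability if
$$\sum_i a_i=\infty,\qquad \sum_i a_i^2<\infty. \tag{1}$$
These are the conditions of Robbins and Monro [2]. Since ratings are bounded, stochastic approximation theory already gives a weaker sufficient condition [3, Prop. 4.4], [4]:
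$$\sum_i a_i=\infty,\qquad \sum_i e^{-c/a_i}<\infty\quad\text{for every }c>0. \tag{2}$$
Two examples show what (2) leaves open.

**Example 1 (Occasional heavy ratings).** A platform sometimes gives one rating much more weight than its neighbors. If these heavy weights shrink slowly, (2) fails. Section 4.1 gives such a rule that is nevertheless accurate. It also reorders the same numbers $a_i$ to obtain a rule that fails with probability one.

**Example 2 (Strong preference for recency).** A platform uses $a_i=c/\ln i$ for large $i$. Again (2) fails, and the operator would like to know how far the score will keep straying from the truth.

We therefore ask which rules are accurate and how large the error of the others is. Our contributions, all for positive deterministic weights, are:

- We give a condition on the weights that is *sufficient* for almost sure convergence under the assumptions of [1]. If the rating variance is bounded below near the truth, the condition is also *necessary*, in every instance of the model, and its failure makes convergence to the truth a null event (Theorem 1). It is strictly weaker than (2).
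- We bound the error probability from both sides by a deterministic control cost (Theorem 2) and identify the *exact limit set* of the score (Theorem 3). These results require $a_i\to0$, $\sum_i a_i=\infty$, a mean rating with slope uniformly below one, and finite-scale or beta rating laws. The weights may otherwise be arbitrarily irregular, and the feedback may be nonlinear.
- For rules satisfying our condition, we determine which fixed sets of misbehaving ratings are harmless (Theorem 4). The guarantee in [1] covers finite sets.

Section 2 sets up the model and Section 3 states the results. Section 4 applies them to specific rules. Sections 5 and 6 discuss related work and conclude. Proofs are in the Appendix.

## 2 System Model

We recall the model of [1], describe the rating noise, and divide time into epochs.

### 2.1 The Baseline Model

Scale the ratings $R_1,R_2,\dots$ to $[0,1]$, and let $\theta\in[0,1]$ be the worker's true reliability. An aggregation rule is a deterministic sequence of weights $\alpha_j>0$. The score and the normalized weights are
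$$\Theta_i=\frac{\sum_{j\le i}\alpha_jR_j}{\sum_{j\le i}\alpha_j},\qquad a_i=\frac{\alpha_i}{\sum_{j\le i}\alpha_j}.$$
Every sequence with $a_1=1$ and $a_i\in(0,1)$ for $i\ge2$ comes from a rule. From now on, "weight" means normalized weight. Let $\mathcal H_i=\sigma(R_1,\dots,R_i)$.

**Assumption 1.** *For $i\ge2$ we have $\mathbb E[R_i\mid\mathcal H_{i-1}]=p(\Theta_{i-1})$, where $p:[0,1]\to[0,1]$ is $K$-Lipschitz, $p(\theta)=\theta$, and $(x-\theta)(p(x)-x)<0$ for $x\ne\theta$.*

The assumptions of [1] imply Assumption 1. There $p(x)=q(x,f(s,h(g(x))))$, where $s$ is the worker's skill and the continuously differentiable functions $g,h,f,q$ describe self-assessment, task selection, data quality and rating bias. For $x>\theta$, the data quality $f(s,h(g(x)))$ is at most $\theta$, so $p(x)<q(x,x)=x$. The case $x<\theta$ is symmetric.

Write $d(x)=p(x)-x$ and $W_i=R_i-p(\Theta_{i-1})$. Then
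$$\Theta_i=(1-a_i)\Theta_{i-1}+a_iR_i=\Theta_{i-1}+a_i\big(d(\Theta_{i-1})+W_i\big). \tag{3}$$

### 2.2 Rating Noise Model

If every rating equals $\theta$, every rule is accurate. A necessity statement therefore needs some noise.

**Assumption 2.** *There are $\sigma\in(0,1]$ and a neighborhood $U$ of $\theta$ such that $\mathbb E[W_i^2\mid\mathcal H_{i-1}]\ge\sigma^2$ whenever $\Theta_{i-1}\in U$.*

The size of the error depends on the rating distribution. The next assumption is used only for the results of Sections 3.3 and 3.4.

**Assumption 3.** *There is $\kappa\in(0,1]$ such that $p(x)-p(y)\le(1-\kappa)(x-y)$ for $x>y$. Given $\mathcal H_{i-1}$, the rating $R_i$ has law $\nu_{\Theta_{i-1}}$, where the family $(\nu_x)_{x\in[0,1]}$ is of one of two types:*

- *Finite scale: the $\nu_x$ are supported on a common finite set containing $0$ and $1$, and each level has a positive probability that is continuous in $x$.*
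- *Beta: $\nu_x$ is a beta law whose parameters $\phi_0(x),\phi_1(x)>0$ are continuous in $x$.*

The slope condition holds for the linear and nonlinear examples of [1], whose simulations use beta ratings.

### 2.3 Epochs

Let $\tau_i=a_1+\dots+a_i$. When $\tau_i\to\infty$, define the $k$th *epoch* and its last index by
$$B_k=\{i:k-1<\tau_i\le k\},\qquad n_k=\max B_k.$$
Epochs are nonempty because $a_i\le1$. Any $T$ consecutive epochs have total weight in $(T-1,T+1)$.

**Definition 1.** *For $\epsilon>0$, the capture number of epoch $k$ is*
$$N_k(\epsilon)=\min\Big\{|S|:S\subseteq B_k,\ \sum_{i\in S}a_i\ge\epsilon\Big\},\qquad\min\emptyset=\infty.$$

A small capture number means that a few ratings can move the score appreciably.

## 3 Theoretical Analysis

We first characterize convergence. We then study the error probability, the long-run error, and misbehaving ratings.

### 3.1 Implications From the Model

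In this subsection, suppose that Assumption 1 holds and $\tau_i\to\infty$. For $k\ge2$, the noise accumulated in epoch $k$ is
$$Z_k=\max_{n\in B_k}\Big|\sum_{i=n_{k-1}+1}^{n}a_iW_i\Big|.$$

**Lemma 1.** *If $c,c',\epsilon>0$ and $m\ge c'/c$ is an integer, then $e^{-cN_k(\epsilon)}\le e^{c'}e^{-c'N_k(\epsilon/m)}$.*

**Lemma 2.** *For every $\epsilon>0$, we have $\mathbb P[Z_k>2\epsilon]\le2e^{-\epsilon(N_k(\epsilon)-1)}$.*

Lemma 2 controls the noise through the capture number. Lemma 1 lets us change constants in the exponent by changing $\epsilon$. The next lemma is a form of the Kushner–Clark criterion [5], [6].

**Lemma 3.** *For every sequence of ratings in $[0,1]$, $\Theta_i\to\theta$ implies $Z_k\to0$. The converse holds if $a_i\to0$.*

### 3.2 Revealing the True Reliability

**Theorem 1.** *Suppose Assumption 1 holds, and consider the condition*
$$\sum_i a_i=\infty\qquad\text{and}\qquad\sum_k e^{-N_k(\epsilon)}<\infty\quad\text{for every }\epsilon>0. \tag{4}$$

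*(a) If (4) holds, then $\mathbb P[\Theta_i\to\theta]=1$.*

*(b) If (4) fails and Assumption 2 holds, then $\mathbb P[\Theta_i\to\theta]=0$.*

Condition (4) involves neither $p$ nor the rating distribution. All instances satisfying Assumptions 1 and 2 thus have the same accurate rules, and an operator can check a rule without estimating any bias.

Theorem 1 contains the earlier guarantees. If $N_k(\epsilon)<\infty$, some $i\in B_k$ has $a_i\ge\epsilon/N_k(\epsilon)$, so $e^{-N_k(\epsilon)}\le e^{-\epsilon/a_i}$. Hence $(1)\Rightarrow(2)\Rightarrow(4)$. Section 4.1 shows that (4) does not imply (2).

### 3.3 Speed of Revealing the True Reliability

Under Assumption 3, define
$$\Lambda(x,\lambda)=\ln\int e^{\lambda z}\,\nu_x(dz),\qquad L(x,r)=\sup_{\lambda\in\mathbb R}\{\lambda r-\Lambda(x,\lambda)\}.$$
The Cramér function $L(x,r)$ is the cost of moving the mean rating at score $x$ from $p(x)$ to $r$. For a set $A$ of times and a closed set $F\subseteq[0,1]$, let
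$$I(A,F)=\inf\sum_{i=2}^nL(x_{i-1},r_i). \tag{5}$$
The infimum is over $n\in A$ and $r_2,\dots,r_n\in[0,1]$ such that the sequence $x_1=\theta$, $x_i=(1-a_i)x_{i-1}+a_ir_i$ ends at $x_n\in F$. We set $\inf\emptyset=\infty$. Let $F^\epsilon$ be the closed $\epsilon$-neighborhood of $F$ in $[0,1]$.

**Theorem 2.** *Suppose Assumptions 1 and 3 hold, $a_i\to0$ and $\sum_i a_i=\infty$. For every $\epsilon\in(0,1)$ there are integers $k_0>T\ge1$ such that, for all $k\ge k_0$, all $A\subseteq B_k$ and all closed $F$, almost surely*
$$\mathbb P[\Theta_n\in F\text{ for some }n\in A\mid\mathcal H_{n_{k-T}}]\le e^{-I(A,F^\epsilon)}, \tag{6}$$
$$\mathbb P[\Theta_n\in F^\epsilon\text{ for some }n\in A\mid\mathcal H_{n_{k-T}}]\ge\tfrac14e^{-I(A,F)}. \tag{7}$$

Neither exponent carries a factor $1+o(1)$. This matters in Section 3.4, where such a factor could change whether a series converges.

Put $I_n(\epsilon)=I(\{n\},\{x:|x-\theta|\ge\epsilon\})$. Taking $A=\{n\}$ and expectations gives the following.

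**Corollary 1.** *Under the assumptions of Theorem 2, for every $\gamma\in(0,1)$, all sufficiently large $n$ and all $\epsilon>\gamma$,*
$$\tfrac14e^{-I_n(\epsilon+\gamma)}\le\mathbb P[|\Theta_n-\theta|\ge\epsilon]\le e^{-I_n(\epsilon-\gamma)}.$$

The speed bound of [1] is an explicit upper bound for linear feedback. Corollary 1 requires large $n$, but it is two-sided and allows nonlinear feedback.

### 3.4 Long-Run Error of a Rule

Let $I_k^+(x)=I(B_k,[x,1])$ and $I_k^-(x)=I(B_k,[0,x])$. Define
$$\theta^+=\sup\Big\{x\in[\theta,1]:\sum_ke^{-I_k^+(x)}=\infty\Big\},\qquad\theta^-=\inf\Big\{x\in[0,\theta]:\sum_ke^{-I_k^-(x)}=\infty\Big\}.$$
Both sets contain $\theta$, since staying at $\theta$ costs nothing.

**Theorem 3.** *Suppose Assumptions 1 and 3 hold, $a_i\to0$ and $\sum_i a_i=\infty$. Almost surely, the set of limit points of $(\Theta_i)$ is $[\theta^-,\theta^+]$.*

For monotone weights the interval has a simpler description. The function $\lambda\mapsto\Lambda(y,\lambda)/\lambda$, with value $p(y)$ at $\lambda=0$, is strictly increasing with range $(0,1)$ and is jointly continuous in $(y,\lambda)$. For $y\in(0,1)$, let $\lambda_*(y)$ be the point where it equals $y$. Then $\lambda_*$ is continuous and has the sign of $y-\theta$. Put
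$$V(x)=\int_\theta^x\lambda_*(y)\,dy.$$

**Corollary 2.** *Under the assumptions of Theorem 3, suppose $(a_i)$ is non-increasing, and let $c^*=\limsup_i a_i\ln i\in[0,\infty]$. Then $[\theta^-,\theta^+]$ is the closure of $\{x\in(0,1):V(x)\le c^*\}$.*

### 3.5 Robustness to Misbehaving Ratings

Fix a set $\mathcal S$ of positions. An attacker chooses each rating in $\mathcal S$ from $[0,1]$, as an arbitrary measurable function of the past. The other ratings satisfy Assumption 1.

**Theorem 4.** *Suppose (4) holds. Then $\Theta_i\to\theta$ almost surely under every attack on $\mathcal S$ if and only if*
$$\lim_{k\to\infty}\sum_{i\in\mathcal S\cap B_k}a_i=0. \tag{8}$$
*If (8) fails, an attack with one constant value gives $\mathbb P[\Theta_i\to\theta]=0$.*

## 4 Case Studies

We apply the results to three families of rules, under Assumptions 1 and 2.

### 4.1 Impact of the Order of the Weights

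Let $m_k=\lceil\ln\ln(k+16)\rceil$. For $k\ge2$, let epoch $k$ consist of one heavy weight $1/m_k$ and $k$ light weights $(1-1/m_k)/k$. For large $k$ we have $N_k(\epsilon)\ge\epsilon k/2$, so the rule is accurate.

This rule violates (2), since $\sum_ke^{-cm_k}=\infty$. Applying Azuma's inequality to whole epochs does not help either: for every $c>0$,
$$\sum_k\exp\Big(-c\Big/\sum_{i\in B_k}a_i^2\Big)\ge\sum_{k\ge2}e^{-cm_k^2}=\infty.$$

Now, within each stretch of epochs where $m_k=m$, move the heavy weights to the front. There are $(1+o(1))e^{e^m}$ of them. For large $m$ they fill at least $e^{e^m}/(2m)$ new epochs, each with $N_k(1/2)\le m$. The series in (4) diverges, so the reordered rule fails with probability one.

Consequently, no condition that is invariant under reordering the $a_i$, as (1) and (2) are, can be exact.

### 4.2 Monotone Weights

Suppose $a_i\downarrow0$ and $\sum_i a_i=\infty$, and put $b_k=a_{n_k}$. For $\epsilon\le1/2$ and large $k$,
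$$\epsilon/b_{k-1}\le N_k(\epsilon)\le\epsilon/b_k+1.$$
By Lemma 7 in the Appendix, (4) reduces to the familiar threshold $a_i\ln i\to0$.

Under Assumption 3, Corollary 2 answers Example 2. Suppose also that $p$ is differentiable at $\theta$, and let $\sigma_\theta^2$ be the variance of $\nu_\theta$. As $(y,\lambda)\to(\theta,0)$, we have $\Lambda(y,\lambda)/\lambda=p(y)+(\sigma_\theta^2/2+o(1))\lambda$. Hence $V(x)\sim(1-p'(\theta))(x-\theta)^2/\sigma_\theta^2$, and
$$|\theta^\pm-\theta|\sim\sigma_\theta\sqrt{\frac{c}{1-p'(\theta)}}\qquad\text{as }c\downarrow0.$$

### 4.3 Polynomial Rules Under Attack

For the rules $\alpha_j=j^\mu$ with $\mu\ge0$ considered in [1], we have $ia_i\to\mu+1$. Thus (4) holds and $n_k/n_{k-1}\to e^{1/(\mu+1)}$. The sum in (8) is of order $|\mathcal S\cap B_k|/n_k$. These rules therefore tolerate $\mathcal S$ exactly when $|\mathcal S\cap[1,n]|=o(n)$.

## 5 Related Work

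The model and the questions of convergence, speed and robustness are due to Xie and Lui [1]. Condition (2) for sub-Gaussian noise appears in Benaïm [3], following Duflo and Kushner and Yin [4]. Nguyen *et al.* [7] allow non-increasing steps that are summable to the power for which the noise has a moment. Karandikar *et al.* [8] reduce convergence to a generalized strong law for the noise, and Lauand and Meyn [9] treat polynomial steps with Markovian noise. These works allow vector iterates and unbounded noise, which we do not. They do not characterize the admissible step sequences for bounded noise. Wang *et al.* [6] give necessary and sufficient conditions on the realized noise, whereas (4) concerns the weights alone.

Strong laws for weighted averages were studied by Jamison *et al.* [10] and, for bounded martingale differences, by Azuma [11]. Exact block criteria for independent summands go back to Prokhorov, Nagaev [12] and Martikainen [13]. Separating the largest coefficients from the rest, as in Lemma 2, is the idea behind Montgomery-Smith's bounds for Rademacher sums [14]. Appleby *et al.* [15] classify differential equations with fading, state-independent Gaussian noise by a series test. Theorem 1 brings these ideas to dependent ratings with nonlinear feedback.

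Large deviations for stochastic approximation were developed by Dupuis and Kushner [16] and Hult *et al.* [17]. The former assume a limiting Hamiltonian, and the latter assume that the rescaled steps converge to a profile. Theorem 2 needs no such limit. Its proof uses the relative entropy method of Dupuis and Ellis [18]. The additional ingredient is Lemma 6, which saves a fixed fraction of the cost of any path while barely moving its endpoint. The function $V$ is a quasi-potential in the sense of Freidlin and Wentzell [19], and the form of Corollary 2 is what logarithmic cooling in simulated annealing [20] suggests. We know of no earlier identification of the limit set for irregular steps with state-dependent noise.

## 6 Conclusion

For positive deterministic weights and nondegenerate rating noise, condition (4) decides whether feedback ratings reveal a worker's reliability. For rules satisfying it, condition (8) decides whether a fixed set of misbehaving ratings is harmless. For vanishing, non-summable weights under Assumption 3, a deterministic control problem gives the exact long-run range of the score. Weights that depend on past ratings are not covered.

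## Appendix: Proofs

We use three standard facts.

- *Maximal Azuma–Hoeffding inequality.* If martingale differences $X_i$ lie in predictable intervals of deterministic lengths $c_i$, then $\mathbb P[\sup_n|\sum_{i\le n}X_i|>t]\le2\exp(-2t^2/\sum_ic_i^2)$.
- *Conditional Borel–Cantelli lemma.* If $(\mathcal F_k)$ is a filtration, $E_k\in\mathcal F_k$ and $\sum_k\mathbb P[E_k\mid\mathcal F_{k-1}]=\infty$ almost surely, then infinitely many $E_k$ occur almost surely.
- *Relative entropy.* For laws of a finite sequence, $\mathrm{KL}(Q\|P)$ is the $Q$-expected sum of the relative entropies of the successive conditional laws [18]. For every event $G$, data processing gives $Q(G)\ln(1/P(G))\le\mathrm{KL}(Q\|P)+\ln2$.

### A. Proofs of Lemmas 1–3

**Proof of Lemma 1.** We may assume $N=N_k(\epsilon)<\infty$. Among $N$ weights with sum at least $\epsilon$, the largest $\lceil N/m\rceil$ have sum at least $\epsilon/m$. Hence $c'N_k(\epsilon/m)\le c'(N/m+1)\le cN+c'$. ∎

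**Proof of Lemma 2.** Let $N=N_k(\epsilon)$. The case $N=1$ is trivial, and $N=\infty$ forces $Z_k<\epsilon$. Otherwise, the $N-1$ largest weights of the epoch sum to less than $\epsilon$, so they contribute less than $\epsilon$ to $Z_k$. Every other weight is at most $\epsilon/(N-1)$, so the squares of the other weights sum to at most $2\epsilon/(N-1)$. Apply the maximal Azuma–Hoeffding inequality to those terms with $t=\epsilon$. ∎

**Proof of Lemma 3.** By (3),
$$\sum_{i=m+1}^na_iW_i=\Theta_n-\Theta_m-\sum_{i=m+1}^na_id(\Theta_{i-1}).$$
Each epoch has weight less than 2, and $d$ is continuous with $d(\theta)=0$. This proves the first claim.

For the converse, fix $\epsilon>0$ and choose $\gamma>0$ with $d(x)\le-\gamma$ whenever $\theta+\epsilon\le x\le1$. Put $\rho=\min\{\epsilon,\gamma/2\}$. From some epoch on, $a_i\le\rho$ and $2Z_k\le\rho$.

Suppose $m$ lies beyond that point and $\Theta_m,\dots,\Theta_{n-1}>\theta+\epsilon$. The indices $m+1,\dots,n$ meet at most $\tau_n-\tau_m+2$ epochs, so
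$$\Theta_n-\Theta_m\le-\gamma(\tau_n-\tau_m)+\rho(\tau_n-\tau_m+2)\le2\rho-\tfrac\gamma2(\tau_n-\tau_m).$$
Thus every excursion above $\theta+\epsilon$ ends. Each later excursion starts at height at most $\theta+\epsilon+\rho$ and rises by at most $2\rho$. Hence $\limsup_i\Theta_i\le\theta+4\epsilon$. The lower bound is symmetric. ∎

### B. Proof of Theorem 1

**Part (a).** Condition (4) gives $N_k(\epsilon)\to\infty$ for every $\epsilon$, so $a_i\to0$. Lemma 1 with $c=\epsilon$ and $c'=1$ shows that the bounds of Lemma 2 are summable. By the Borel–Cantelli lemma, $Z_k\to0$ almost surely. Now apply Lemma 3.

**Part (b) when $\sum_i a_i=\infty$.** Put $\pi=\sigma^2/4$. Suppose $\Theta_{i-1}\in U$. Since $W_i$ is conditionally centered and $|W_i|\le1$,
$$2\pi\le\tfrac12\mathbb E[\,|W_i|\mid\mathcal H_{i-1}]=\mathbb E[W_i^+\mid\mathcal H_{i-1}]\le\pi+\mathbb P[W_i\ge\pi\mid\mathcal H_{i-1}].$$
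So $W_i\ge\pi$ has conditional probability at least $\pi$.

The series in (4) diverges for some value of its parameter. By Lemma 1 with $c=1$ and $c'=\ln(1/\pi)$, there is $\epsilon>0$ with $\sum_k\pi^{N_k(\epsilon)}=\infty$. Put $t=\pi\epsilon/2$ and
$$E_k=\{Z_k\ge t\}\cup\{\Theta_{i-1}\notin U\text{ for some }i\in B_k\}.$$

Fix $k\ge2$ with $N_k(\epsilon)<\infty$, and let $S$ attain the minimum in Definition 1. Given $\mathcal H_{n_{k-1}}$, define a new law $Q$ for the ratings of epoch $k$. Whenever $i\in S$ and $\Theta_{i-1}\in U$, condition the law of the next rating on $W_i\ge\pi$. Leave all other conditional laws unchanged. The density of $Q$ with respect to the original law is at most $\pi^{-N_k(\epsilon)}$.

Under $Q$, the sum $Y=\sum_{i\in B_k\setminus S}a_iW_i$ has mean zero and is at most 2. Therefore $Q(Y>-t)\ge t/(2+t)$. On this event, either some $\Theta_{i-1}$ with $i\in B_k$ lies outside $U$, or $\sum_{i\in B_k}a_iW_i\ge\pi\epsilon-t=t$. Hence
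$$\mathbb P[E_k\mid\mathcal H_{n_{k-1}}]\ge\frac{t}{2+t}\,\pi^{N_k(\epsilon)}.$$
Infinitely many $E_k$ thus occur almost surely. By Lemma 3, only finitely many occur when $\Theta_i\to\theta$.

**Part (b) when $\sum_i a_i<\infty$.** Let $G=\{\Theta_i\to\theta\}$ and $t_n=\sum_{i>n}a_i$. Choose $\delta>0$ such that $U$ contains all scores within $2\delta$ of $\theta$. Take $n$ so large that $t_n<\delta$ and $(K+1)t_n\le1/2$. Condition on $\mathcal H_n$ and suppose $|\Theta_n-\theta|<\delta$. All later scores then lie in $U$. Put
$$Y_i=\Theta_n-\theta+\sum_{j=n+1}^ia_jW_j,\qquad Y^*=\sup_{i\ge n}|Y_i|,\qquad w^2=(\Theta_n-\theta)^2+\sum_{j>n}a_j^2>0.$$
Assumption 2 gives $\mathbb E[Y_\infty^2\mid\mathcal H_n]\ge\sigma^2w^2$. Integrating the maximal Azuma–Hoeffding inequality gives $\mathbb E[(Y^*)^4\mid\mathcal H_n]\le C^2w^4$ for an absolute constant $C$.

Since $|d(x)|\le(K+1)|x-\theta|$,
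$$|\Theta_i-\theta-Y_i|\le(K+1)t_n\sup_{j\ge n}|\Theta_j-\theta|.$$
The supremum is therefore at most $2Y^*$, and $|Y_\infty|\le2(K+1)t_nY^*$ on $G$. Split $\mathbb E[Y_\infty^2\mid\mathcal H_n]$ over $G$ and $G^c$, and apply the Cauchy–Schwarz inequality:
$$\sigma^2\le4C(K+1)^2t_n^2+C\sqrt{\mathbb P[G^c\mid\mathcal H_n]}.$$
On $G$ this holds for all large $n$. But $t_n\to0$, and $\mathbb P[G^c\mid\mathcal H_n]\to0$ almost surely on $G$ by Lévy's zero–one law. Hence $\mathbb P[G]=0$. ∎

### C. Proof of Theorem 2

Under Assumption 3, $p$ takes values in a compact subset of $(0,1)$. We describe a mean rating by a *control* $u\in[-1,1]$:
$$r(x,u)=(1-|u|)p(x)+\max\{u,0\},\qquad\ell(x,u)=L(x,r(x,u)).$$
For each $x$, the map $u\mapsto r(x,u)$ is an increasing bijection onto $[0,1]$, and $\ell(x,0)=0$.

Recall that $L(x,r)$ is the least value of $\mathrm{KL}(\nu\|\nu_x)$ over laws $\nu$ on $[0,1]$ with mean $r$. For $r\in(0,1)$ the minimizer is an exponential tilt of $\nu_x$. For $r\in\{0,1\}$ it is a point mass.

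**Lemma 4.** *For every $\eta>0$ there is $\delta>0$ such that $\ell(y,u)\le(1+\eta)\ell(x,u)$ for all $u$ whenever $|x-y|\le\delta$. Consequently, there is $\Gamma\ge1$ with $\ell(y,u)\le\Gamma\ell(x,u)$ for all $x,y,u$.*

*Proof.* By symmetry, consider $u>0$. The laws $\nu_x$ are weakly continuous in $x$, and their supports contain 0 and 1. Thus $\partial_\lambda\Lambda(x,\cdot)$ is an increasing bijection from $\mathbb R$ onto $(0,1)$, with a jointly continuous inverse $\lambda(x,r)$. For $r\in(0,1)$, the derivative $\partial_r^2L(x,r)=1/\partial_\lambda^2\Lambda(x,\lambda(x,r))$ is positive and jointly continuous. Both $L$ and $\partial_rL$ vanish at $r=p(x)$, so
$$\frac{\ell(x,u)}{u^2}=(1-p(x))^2\int_0^1(1-t)\,\partial_r^2L(x,r(x,tu))\,dt.$$
For each $u_0<1$, the right side is positive and continuous on $[0,1]\times[0,u_0]$. Uniform continuity proves the first claim for $u\le u_0$.

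It remains to treat $u$ near 1. On a finite scale, $\ell(x,u)$ increases to $\ell(x,1)=-\ln\nu_x(\{1\})$ as $u\uparrow1$. The convergence is uniform in $x$ by Dini's theorem.

For beta laws, $\ell(x,1)=\infty$ for all $x$. The density on $[1/2,1)$ is within constant factors of $(1-z)^{\phi_1(x)-1}$. Hence $\int e^{-\lambda(1-z)}\nu_x(dz)$ is within constant factors of $(1+\lambda)^{-\phi_1(x)}$, uniformly in $x$ and $\lambda\ge0$. Uniformly in $x$, as $u\uparrow1$,
$$\ell(x,u)=\sup_{\lambda\ge0}\big\{\phi_1(x)\ln(1+\lambda)-\lambda(1-u)(1-p(x))\big\}+O(1)=\phi_1(x)\ln\frac1{1-u}+O(1).$$

In both cases, $\ell(x,u)$ divided by a function of $u$ alone converges uniformly to a positive continuous function of $x$. This proves the first claim for $u\ge u_0$, once $u_0$ is close enough to 1. The second claim follows by chaining the first. ∎

A *$\rho$-path* on $[m,n]$ with controls $u_{m+1},\dots,u_n$ is a sequence $x_m,\dots,x_n\in[0,1]$ such that
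$$x_i=(1-a_i)x_{i-1}+a_ir(x_{i-1},u_i)+\xi_i,\qquad\max_{m<i\le n}|\xi_{m+1}+\dots+\xi_i|\le\rho.$$
Its *cost* is $\sum_i\ell(x_{i-1},u_i)$. It is *exact* if all $\xi_i$ vanish. The sequences in (5) are the exact paths starting from $x_1=\theta$.

**Lemma 5.** *Let $x,y$ be $\rho$-paths on $[m,n]$ with controls $u,u'$, and suppose $a_i\le1/(1+K)$ for $i>m$. For $m\le l\le i\le n$,*
$$|x_i-y_i|\le e^{-\kappa(\tau_i-\tau_l)}+\sum_{l<j\le i,\ u_j\ne u'_j}a_j+4\rho.$$

*Proof.* The map $z\mapsto(1-a_j)z+a_jr(z,u_j)$ has difference quotients in $[0,1-\kappa a_j]$. Therefore
$$x_j-y_j=c_j(x_{j-1}-y_{j-1})+e_j+\zeta_j,$$
where $0\le c_j\le1-\kappa a_j$, $|e_j|\le a_j\mathbf 1\{u_j\ne u_j'\}$, and $\zeta_j$ is the difference of the two perturbations.

Iterate from $l$ to $i$. The initial difference and the $e_j$ give the first two terms of the bound. The coefficients $\prod_{j<t\le i}c_t$ of the $\zeta_j$ are nonnegative and increase to 1. By summation by parts, the remaining term is a convex combination of sums $\zeta_j+\dots+\zeta_i$. Each has absolute value at most $4\rho$. ∎

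**Lemma 6.** *For every $\epsilon\in(0,1)$ there are an integer $T$ and numbers $\rho>0$, $\omega\in(0,1)$ with the following property. Let $k>T$, $m=n_{k-T}$ and $n\in B_k$, and suppose $a_i\le\rho$ for $i>m$. Let $x$ be a $\rho$-path on $[m,n]$ with controls $u$ and finite cost $C$. Then there are controls $u_i'\in\{0,u_i\}$ such that every $\rho$-path $y$ on $[m,n]$ with controls $u'$, from any starting point, satisfies $|y_n-x_n|\le\epsilon$ and has cost at most $(1-\omega)C$.*

*Proof.* Choose the constants in the following order:

1. an integer $J\ge1$ with $e^{-\kappa J\epsilon/4}\le\epsilon/2$, and $\omega=(2\Gamma)^{-J}/4$;
2. $\delta\le\epsilon/2$ from Lemma 4 with $\eta=\omega/2$;
3. an integer $T_0$ with $e^{-\kappa(T_0-1)}\le\delta/2$, and $J'=\lceil2\Gamma/\omega\rceil$;
4. $T=J'T_0+J+1$ and $\rho=\min\{\delta/8,1/(1+K)\}$.

Divide the indices in $(m,n]$ into zones, counted backward from $n$. For $1\le j\le J$, zone $j$ consists of the indices with $(j-1)\epsilon/4\le\tau_n-\tau_i<j\epsilon/4$. Its weight is at most $\epsilon/4+\rho$. Zone $J+1$ contains all earlier indices, including the first $J'T_0$ epochs after $m$.

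Let $C_j$ be the cost of $x$ in zones $1,\dots,j$, so that $C_0=0$ and $C_{J+1}=C$. Let $j\ge1$ be the least index with $C_j\ge(2\Gamma)^{j-J-1}C$. Then
$$C_j\ge4\omega C,\qquad\Gamma C_{j-1}\le C_j/2. \tag{9}$$

*Case $j=J+1$.* Set $u'=0$ in zone $J+1$ and $u'=u$ elsewhere. By Lemma 4 and (9), the cost of $y$ is at most $\Gamma C_J\le C/2\le(1-\omega)C$. Lemma 5, started at the last index of zone $J+1$, gives $|x_n-y_n|\le\epsilon/2+4\rho\le\epsilon$.

*Case $j\le J$.* Split the first $J'T_0$ epochs after $m$ into $J'$ groups of $T_0$ consecutive epochs. Choose a group in which $x$ has cost at most $C/J'$. Set $u'=0$ before this group and in zone $j$. Set $u'=u$ elsewhere. The path $y$ incurs cost in three places.

- In the chosen group, its cost is at most $\Gamma C/J'\le\omega C/2$.
- After the group and before zone $j$, Lemma 5 gives $|x_{i-1}-y_{i-1}|\le e^{-\kappa(T_0-1)}+4\rho\le\delta$. Its cost there is at most $(1+\omega/2)(C-C_j)$.
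- After zone $j$, its cost is at most $\Gamma C_{j-1}\le C_j/2$.

By (9), the total is at most $C+\omega C-C_j/2\le(1-\omega)C$. Finally, Lemma 5, started just before the chosen group, gives
$$|x_n-y_n|\le\delta/2+(\epsilon/4+\rho)+4\rho\le\epsilon.\qquad∎$$

**Proof of Theorem 2.** Take $T,\rho,\omega$ from Lemma 6. Put $m=n_{k-T}$ and $\beta=(T+1)\rho^{-2}\sup_{i>m}a_i$. Choose $k_0>T$ so that, for $k\ge k_0$, we have $\sup_{i>m}a_i\le\rho$ and $\beta\le\omega/(1+\Gamma)$. In particular $\beta\le1/2$. Fix the history up to $m$, and let $P$ be the conditional law of $R_{m+1},\dots,R_{n_k}$.

Let $Q$ be any law for these ratings. Define controls $u_i$ by $\mathbb E_Q[R_i\mid\mathcal H_{i-1}]=r(\Theta_{i-1},u_i)$. The perturbations $\xi_i=a_i(R_i-r(\Theta_{i-1},u_i))$ are martingale differences under $Q$, with $|\xi_i|\le a_i$. Let $G$ be the event that the scores form a $\rho$-path with these controls. Doob's inequality gives
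$$Q(G)\ge1-\beta. \tag{10}$$

*Upper bound.* Let $E$ be the event in (6). Assume $P(E)>0$ and take $Q=P(\cdot\mid E)$. By the chain rule,
$$-\ln P(E)=\mathrm{KL}(Q\|P)\ge\mathbb E_Q\sum_i\ell(\Theta_{i-1},u_i).$$
By (10), some outcome in $E\cap G$ has cost at most $-\ln P(E)/(1-\beta)$. Stop it at a time $n\in A$ with $\Theta_n\in F$, and apply Lemma 6.

Consider the exact path that stays at $\theta$ until time $m$ and then uses the resulting controls $u'$. It ends in $F^\epsilon$, so
$$I(A,F^\epsilon)\le\frac{1-\omega}{1-\beta}\big(-\ln P(E)\big)\le-\ln P(E).$$

*Lower bound.* Assume $I(A,F)<\infty$. Take a path of finite cost in (5), ending at $n\in A$, and let $C$ be the cost of its restriction to $[m,n]$. Lemma 6 gives deterministic controls $u'$. Extend them by zero after $n$.

Let $Q$ draw each $R_i$ from the entropy minimizer with mean $r(\Theta_{i-1},u_i')$. The cost of the resulting trajectory is always at most $\Gamma C$, by Lemma 4. On $G$ it is at most $(1-\omega)C$, and $\Theta_n\in F^\epsilon$. By (10) and the chain rule,
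$$\mathrm{KL}(Q\|P)\le(1-\omega+\beta\Gamma)C\le(1-\beta)C.$$
Hence
$$-\ln P(G)\le\frac{(1-\beta)C+\ln2}{1-\beta}\le C+\ln4.$$
Taking the infimum over paths proves (7). ∎

### D. Proofs of Theorem 3 and Corollary 2

**Proof of Theorem 3.** Let $\theta^+<x\le1$ and $0<\epsilon<x-\theta^+$. By (6), the probability that the score visits $[x,1]$ in epoch $k$ is at most $e^{-I_k^+(x-\epsilon)}$ for large $k$. These bounds are summable. Hence $\limsup_i\Theta_i\le\theta^+$ almost surely.

Next, let $x\ge\theta$ satisfy $\sum_ke^{-I_k^+(x)}=\infty$. Fix $\epsilon\in(0,1)$ and take $T$ from Theorem 2. The series diverges along some residue class of $k$ modulo $T$. Along that class, (7) and the conditional Borel–Cantelli lemma show that $\Theta_i\ge x-\epsilon$ infinitely often. Hence $\limsup_i\Theta_i=\theta^+$ almost surely.

Symmetrically, $\liminf_i\Theta_i=\theta^-$. Since $|\Theta_i-\Theta_{i-1}|\le a_i\to0$, every intermediate point is also a limit point. ∎

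**Lemma 7.** *Suppose $(a_i)$ is non-increasing, $a_i\to0$ and $\sum_i a_i=\infty$. Put $b_k=a_{n_k}$ and $c^*=\limsup_i a_i\ln i$. Then $\sum_ke^{-c/b_k}$ converges for $c>c^*$ and diverges for $0<c<c^*$.*

*Proof.* Since $n_k\ge k$, we have $b_k\ln k\le a_{n_k}\ln n_k$. For $i\in B_{k+1}$, we have $ia_i\le\tau_i\le k+1$, so $a_i\ln i\le b_k\ln(k+1)+a_i\ln(1/a_i)$. Thus $\limsup_kb_k\ln k=c^*$.

If $c>c^*$, the terms of the series are eventually at most $k^{-t}$ for some $t>1$. If $0<c<c^*$, they are non-increasing and exceed $1/k$ infinitely often, so their sum diverges. ∎

**Proof of Corollary 2.** The function $V$ is continuous and strictly increasing on $[\theta,1)$. By symmetry, it suffices to show for $x\in(\theta,1)$ that $\sum_ke^{-I_k^+(x)}$ converges if $V(x)>c^*$ and diverges if $V(x)<c^*$.

*Suppose $V(x)>c^*$.* Choose $x'\in(\theta,x)$ with $V(x')>c^*$, and apply Lemma 6 with $\epsilon=x-x'$. For large $k$, any path of finite cost in the definition of $I_k^+(x)$ yields an exact path $y$ of no greater cost. This path starts from $\theta$ at time $n_{k-T}$ and reaches $[x',1]$.

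For $z\in[\theta,1)$, the definition of $\lambda_*$ and the bound $L\ge0$ give $L(z,r)\ge\lambda_*(z)(r-z)^+$. An upward step from $y_{i-1}\in[\theta,x')$ therefore costs at least
$$\lambda_*(y_{i-1})(y_i-y_{i-1})/b_{k-T}.$$
These steps have length at most $b_{k-T}$ and cover $(\theta+b_{k-T},x')$. Since $\lambda_*$ is nonnegative and uniformly continuous on $[\theta,x']$, we obtain $I_k^+(x)\ge(V(x')-o(1))/b_{k-T}$. Lemma 7 gives convergence.

*Suppose $V(x)<c^*$.* Choose $\gamma>0$ with $V(x)+2\gamma<c^*$. For $z\in[\theta,x]$, put $\bar\lambda(z)=\lambda_*(z)+\gamma$ and $\bar r(z)=\partial_\lambda\Lambda(z,\bar\lambda(z))$. Convexity gives $\bar r(z)\ge\Lambda(z,\bar\lambda(z))/\bar\lambda(z)>z$, and so
$$L(z,\bar r(z))=\bar\lambda(z)\bar r(z)-\Lambda(z,\bar\lambda(z))\le\bar\lambda(z)(\bar r(z)-z).$$

Let an exact path $y$ stay at $\theta$ until time $n_k$ and then use $r_i=\bar r(y_{i-1})$ until it reaches $[x,1]$. The function $\bar r(z)-z$ has a positive minimum on $[\theta,x]$, so this takes at most $T'$ epochs, with $T'$ independent of $k$. By a Riemann sum, the cost is at most $(V(x)+\gamma+o(1))/b_{k+T'}$. For large $k$,
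$$\sum_{l=k+1}^{k+T'}e^{-I_l^+(x)}\ge e^{-(V(x)+2\gamma)/b_{k+T'}}.$$
Summing over $k$ and using Lemma 7 gives divergence. ∎

### E. Proof of Theorem 4

The variables $W_i\mathbf 1\{i\notin\mathcal S\}$ are martingale differences, and the proof of Lemma 2 applies to them. As in Theorem 1(a), their maximal weighted partial sums within epoch $k$ tend to zero almost surely. The attacked positions contribute at most $\sum_{i\in\mathcal S\cap B_k}a_i$ to $Z_k$. So (8) gives $Z_k\to0$, and Lemma 3 gives convergence.

If (8) fails, let every attacked rating equal a fixed $z\in\{0,1\}$ with $z\ne\theta$. On $\{\Theta_i\to\theta\}$, we have $W_i\to z-\theta\ne0$ along $\mathcal S$. The honest contribution vanishes almost surely, so $Z_k\not\to0$ almost surely on this event. By Lemma 3, the event has probability zero. ∎
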